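# On the Arithmetic Cost of Higher-Order Perceptrons: Public versus Private Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners that use second-order statistics can classify any sequence in $\mathbb R^n$ having margin $\gamma$ with $O(n\log(1/\gamma))$ mistakes, at $O(n^2)$ operations per mistake. We show that, at small margins, the resulting total cost is unavoidable if the adversary sees the weight vector. In real arithmetic with square roots and comparisons, and for $\log(1/\gamma)\ge n^C$ with $C$ an absolute constant, every such learner needs $\Omega(n^3\log(1/\gamma))$ operations. The bound uses no complexity assumption and allows randomization and any number of mistakes. In this model and range, it proves the conjecture of Jiang, Lee, Song and Wong on the cost of cutting-plane methods, for separation oracles that may remember earlier queries. In contrast, if the adversary sees only past predictions, a randomized higher-order Perceptron makes $O(n\log(1/\gamma))$ mistakes using $O(n^{2.53}\log(1/\gamma)\log(nT))$ update operations over $T$ trials, with high probability.

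## 1 Introduction and preliminaries

The Perceptron algorithm spends $O(n)$ operations per update, but may make $1/\gamma^2$ mistakes. Storing a data matrix can reduce the number of mistakes, as in the Second-order Perceptron [5]. Cutting-plane methods bring it down to $O(n\log(1/\gamma))$ [13, 17, 14]. The price is an update time at least quadratic in $n$.

Brotto, Gentile and Vitale [3] sought the benefit of second-order information at a lower price. Their Higher-order Perceptron acts as a Perceptron on a linearly transformed sequence, and has an implicit implementation which is subquadratic while the number of mistakes is well below $n$. Low-rank sketches [12] are also cheap, with guarantees that depend on the spectrum of the data. This leaves a basic question: can a learner have logarithmic dependence on the margin and subquadratic updates on all separable sequences?

We show that the answer depends on what the adversary sees. Write $\ell=\log_2(1/\gamma)$, with $\gamma\le 1/2$.

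1. If the weight vector is public and $\ell\ge n^C$, every randomized learner needs $\Omega(n^3\ell)$ real operations (Theorem 1). This is our main result. It matches the upper bounds of [9, 14] up to a constant factor.
2. If only past predictions are visible, $O(n\ell)$ mistakes and $O(nT+n^{2.53}\ell\log(nT))$ operations suffice with high probability, for every $\ell$ (Theorem 2).

The first result also applies to the convex feasibility problem, for which Jiang, Lee, Song and Wong conjectured a cubic lower bound [9, Conjecture 1.7]. The closest work is by Obozov and Gasnikov [14], who use essentially our arithmetic model. They propose a bound of $\Omega(n^3\ell)$ for deterministic algorithms when $\ell\ge n$. For randomized algorithms they propose $\Omega(n^{7/3}\ell/\log^{4/3}n)$, and $\Omega(n^{5/2}\ell/\log n)$ under an optimal query budget, both above an unquantified threshold on $\ell$.

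We obtain the exact order for randomized algorithms above a polynomial threshold. The models differ in one respect. Their oracle is a function of the current query, while ours remembers earlier queries, as an on-line adversary may. The randomized problem for memoryless oracles remains open. Conditional quadratic lower bounds for the related problem of dynamic least squares appear in [10].

From [14] we take the idea of hiding a Gaussian vector behind a normal to the graph of a matrix, so that a short computation sees only a few linear measurements of it. We prove a quantitative form of this principle, and build an adversary that forces a quadratic computation for every constant number of bits it reveals about the target. Our radial cuts resemble the wall of [4]. Both theorems use description-length arguments of the kind found in adaptive data analysis [8].

**Learning protocol and notation.** In trial $t$ the learner receives a unit vector $x_t\in\mathbb R^n$, predicts $\mathrm{SGN}(w^\top x_t)$ with its current weight vector $w$, and then sees the label $y_t\in\{-1,+1\}$. The sequence has *margin* $\gamma$ if some unit vector $u$ satisfies $y_tu^\top x_t\ge\gamma$ for all $t$.

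With *private weights*, the adversary chooses $(x_t,y_t)$ knowing only the earlier examples and predictions. With *public weights*, it also sees $w$, but not the learner's other memory or random choices. It can then present only *counterexamples*, meaning unit vectors $z$ with $w^\top z\le0$. Whatever the convention for $\mathrm{SGN}(0)$, one of $(z,+1)$ and $(-z,-1)$ causes a mistake.

An *operation* is one of $+,-,\times,\div,\sqrt{\cdot}$ on real numbers, or a test of whether a number is positive. Undefined results are taken to be $0$. Receiving an example costs $n$ operations. For the lower bound, a deterministic learner is any *computation tree*: it branches on tests, and its operands and published coordinates are values obtained earlier or arbitrary real constants. A randomized learner is a distribution over trees. This covers real-RAM programs without a floor function. Unmarked norms are Euclidean, or spectral for matrices.

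## 2 The masking adversary

Let $n=2d+1$; for even $n$ we ignore one coordinate. The adversary draws $M$ uniformly from $[0,1]^{d\times d}$ and $U$ uniformly from the unit ball of $\mathbb R^d$. The target $u$ is the normalization of $(U,M^\top U,1)$, so it is fixed before play begins.

Write the hypothesis as $w=(q,s,w_0)$ with $q,s\in\mathbb R^d$, and scale it to have $w_0=1$ when $w_0>0$. A *cut* is an affine function $f(q,s)=z^\top(q,s,1)$. The hypothesis *violates* it if $f(q,s)\le0$, and to *return* it is to present the counterexample $z/\|z\|$.

The adversary keeps its own estimate $\mu$ of $U$ and works in stages. Each stage has a scale $r$ comparable to $\|U-\mu\|$, and a *masked vector*
$$\xi=Mb+\eta g .$$
Here $b$ is uniform in $[-1,1]^d$, $g$ is standard Gaussian, and $\eta$ is the small number supplied by Proposition 1 below.

Put $L_i=128\,(5/4)^i\,r/\sqrt d$ for $i\ge0$. A vector $p\in\mathbb R^d$ is *short* if $\|p\|\le L_0$, and has *level* $i$ if $L_i<\|p\|\le L_{i+1}$. With $\hat p=p/\|p\|$, the cuts are as follows.

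| Cut | $f(q,s)$ |
|---|---|
| masked cut | $\xi^\top(q-\mu)-b^\top(s-M^\top\mu)-\eta r/8$ |
| two graph cuts of $a$ | $\eta r/d^3\pm\big((Ma)^\top q-a^\top s\big)$ |
| far cut of $p$ | $2r-\hat p^\top(q-\mu)$ |
| radial cut of $p$, of level $i$ | $L_i/4-\hat p^\top(q-\mu)$ |

The masked cut can be rewritten as
$$\eta\, g^\top(q-\mu)+b^\top(M^\top q-s)-\eta r/8. \tag{1}$$
To *check* a vector $p$ of level $i$ is to verify that $\hat p^\top(U-\mu)\le L_i/8$.

---

**Initialization:** draw $M$ and $U$; set $\mu=0$ and $N=\lfloor d\ell/20\rfloor$.

**Repeat for $N$ stages**, giving up if $\|U-\mu\|<2^{-\ell/4}$:

1. Let $r$ be the power of two with $r/2<\|U-\mu\|\le r$. Empty the store and draw $b,g$. If $g^\top(U-\mu)<r/4$ or $\|g\|>d$, the stage ends as *skipped*.
2. Process the current hypothesis. Whenever a counterexample is returned, wait for the next hypothesis and start again at (a).
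   - (a) If $w_0\le0$, return $(0,0,1)$. Otherwise set $e=q-\mu$.
   - (b) Draw a fresh $a$ uniformly from $[-1,1]^d$. If the hypothesis violates the masked cut, a graph cut of $a$, or the radial cut of a stored vector, return the first such cut. Otherwise, if $\|e\|\ge2r$, return the far cut of $e$.
   - (c) Set $v=e$. While $v$ is not short and some stored $p$ has the level of $v$, replace $v$ by $(v+p)/2$. If $v$ is short, the stage ends as *completed*.
   - (d) Check $e$, then $v$. If a check fails on a vector $p$ of level $i$, set $\mu\leftarrow\mu+(L_i/8)\hat p$; the stage ends as *interrupted*.
   - (e) Store $v$, delete all stored vectors of higher level, and return the radial cut of $e$.

Figure 1: The masking adversary. A new stage begins with the hypothesis on which the previous one ended.

---

The masked and graph cuts force $e$ to have a positive component along $g$. A learner can achieve this cheaply with a long vector that is barely correlated with $g$, but the radial cuts reject long vectors. Completing a stage therefore requires a constant correlation with $g$, which we show takes quadratic time. The averaging in step (c) limits the number of distinct checks, and hence what cheap hypotheses reveal about $U$.

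## 3 Analysis

**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $\ell\ge n^C$. Every counterexample $z$ returned by the adversary in Figure 1 satisfies $u^\top z\ge2^{-\ell}$. For every randomized learner with public weights, with probability at least $0.9$, every hypothesis published during the learner's first $c\,n^3\ell$ operations receives a counterexample.*

We first show that interruptions are rare, and then that quick completions are rare. Throughout, $d$ is sufficiently large.

**Lemma 1** *Each averaging in step (c) lowers the level of $v$ or makes it short. In any stage, at most $2^{i+2}$ checks concern vectors of level $i$.*

*Proof.* The store holds at most one vector per level. We show by induction that each stored vector $p'$ satisfies $\hat p^\top p'\le L_j/4$ for every stored $p$ of a lower level $j$.

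On entering step (c), $v=e$ satisfies this inequality for every stored $p$. Suppose that $v$ has level $i$ and satisfies it at all occupied levels up to $i$. If $v$ is averaged with the stored $p$ of level $i$, then
$$\Big\|\frac{v+p}2\Big\|^2\le\frac{L_{i+1}^2}2+\frac{L_{i+1}L_i}8=\frac{15}{16}L_i^2 .$$
So the level drops. Both $v$ and $p$ satisfy the inequalities at levels below $i$, and hence so does their average. Step (e) deletes the higher levels, which completes the induction.

Now read the occupancy of levels $0,\dots,i$ as an $(i+1)$-bit number, with level $0$ most significant. Storing a vector at a level at most $i$ increases this number, and storing at a higher level leaves it unchanged. A pass through step (d) that checks a vector of level $i$ either ends the stage or stores a vector at a level at most $i$. There are thus at most $2^{i+1}$ such passes, each with at most two checks. $\square$

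**Lemma 2** *With probability at least $0.99$, the following holds for every $j\le N$ such that the first $j$ stages end. At most $j/15+1$ of them are interrupted, and afterwards $\|U-\mu\|\ge2^{-\ell/4}$.*

*Proof.* Fix all random choices of both players except $U$. Encode each stage by:

- two bits for its outcome;
- the number of halvings of $r$ since the previous stage, in unary, starting from $r=1$;
- if it is interrupted, the level $i$ in unary, and $i+2$ bits identifying which check of level $i$ failed.

The last item is possible by Lemma 1. Use the fourth two-bit string as an end marker, so that the code is prefix-free over all $j$. A codeword lets us replay the game without $U$, and therefore determines $\mu$.

Let $\lambda=\log_2(1/\|U-\mu\|)$ after stage $j$, and let $\Sigma$ be the sum of $2i+3$ over the interruptions. A failed check of level $i$ decreases $\|U-\mu\|^2$ by at least $(L_i/8)^2$. In particular the distance never increases, and the codeword has length at most $\lambda+3j+2+\Sigma$.

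For a fixed codeword of length $B$, the probability that $U$ is within distance $2^{-(B+7)/d}$ of the corresponding $\mu$ is at most $2^{-B-7}$. By Kraft's inequality, with probability at least $1-2^{-7}$ this happens for no codeword. On that event,
$$(d-1)\lambda\le3j+9+\Sigma. \tag{2}$$

On the other hand, just before an interruption, $(L_i/8)^2\ge256\,(25/16)^i\|U-\mu\|^2/d$. The interruption therefore increases $(d-1)\lambda$ by at least $64\,(25/16)^i\ge16(2i+3)$. Hence $16\Sigma\le(d-1)\lambda$, and (2) gives $\Sigma\le(j+3)/5$. The number of interruptions is at most $\Sigma/3$. Finally, $(d-1)\lambda\le3.2j+10\le(d-1)\ell/4$. $\square$

The next statement is the source of the quadratic cost. The constants in the tree may depend on $M$ in any way, so it allows unlimited preprocessing.

**Proposition 1** *There are absolute constants $c_1,C_1>0$ such that, for $\eta=2^{-d^{C_1}}$, the following holds with probability at least $0.99$ over $M$. Consider any computation tree with input $(b,\xi)$, depth at most $d^3$, and at most $c_1d^2$ real constants on each path. Its output $v\in\mathbb R^d$ satisfies*
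$$\Pr_{b,g}\big(\|v\|\le1\ \text{ and }\ g^\top v\ge2^{-11}\sqrt d\,\big)\le1/20 .$$

We use two standard facts of real algebraic geometry.

**(F1)** [15; 1, Chapter 14] Consider a formula over the reals with at most two quantifier blocks, $V\ge2$ variables, and at most $K\ge2$ polynomials of degree at most $K$. It is equivalent to a Boolean combination of sign conditions on polynomials in its free variables, whose number and degrees are at most $K^{V^{O(1)}}$. The bound does not depend on the coefficients.

**(F2)** [7, Chapter 7] A semialgebraic map on a subset of $\mathbb R^V$ is $C^1$ on an open set that contains almost all of its domain.

Let $\mathcal P$ be a family of at most $K$ polynomials $p(\theta,b,\xi)$ of degree at most $K$, where $\theta\in\mathbb R^h$. Given $(\theta,b)$, a *regular zero* of $p$ is a point $\xi$ where $p=0$ and $\nabla_\xi p\ne0$. Its *normal* is $\nabla_\xi p/\|\nabla_\xi p\|$.

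Fix an integer $k\le d$ with $kd>h$, and numbers $\tau,\rho\in(0,1)$. We say that $\theta$ *exposes* $(M,b)$ if members of $\mathcal P$ have $k$ regular zeros within distance $\rho$ of $Mb$ whose normals have Gram determinant at least $\tau^{2k}$. The zeros need not be distinct.

**Lemma 3** *Suppose $K,1/\tau,1/\alpha\le2^{d^{O(1)}}$. There is $\rho=2^{-d^{O(1)}}$ such that, with probability at least $0.99$ over $M$, every $\theta\in\mathbb R^h$ exposes $(M,b)$ with probability at most $\alpha$ over $b$.*

*Proof.* Fix an invertible matrix $B=[b_1\cdots b_d]$. We bound the volume of the set of $M$ for which a single $\theta$ exposes all the pairs $(M,b_i)$.

Fix $p_{ij}\in\mathcal P$ for $i\le d$ and $j\le k$, and a number $R>0$. Let $X$ be the set of triples $(M,\theta,G)$, with $M\in[0,1]^{d\times d}$ and $G=(g_{ij})$, such that:

- $\|\theta\|\le R$ and all $\|g_{ij}\|\le1$;
- $p_{ij}(\theta,b_i,Mb_i+\rho g_{ij})=0$, and $\|\nabla_\xi p_{ij}\|\ge1/R$ at this point;
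- for each $i$, the corresponding normals $\nu_{i1},\dots,\nu_{ik}$ have Gram determinant at least $\tau^{2k}$.

This set is compact and semialgebraic. Let $E$ be its projection on $M$.

For each $M\in E$, almost every linear functional has a unique maximizer on the fiber of $X$ over $M$, because the support function of the fiber is differentiable almost everywhere. By Fubini's theorem, some functional has a unique maximizer $(\theta(M),G(M))$ for almost every $M\in E$. This map is semialgebraic. By (F2) it is $C^1$ on an open set $E'\subseteq E$ of the same volume as $E$.

*The derivative of $G$ is large everywhere on $E'$.* The matrices $\Delta$ with $\Delta b_i\in\mathrm{span}_j\{\nu_{ij}\}$ for all $i$ form a space of dimension $kd>h$. It contains a $\Delta$ with $\|\Delta\|_F=1$ and $D\theta[\Delta]=0$. Differentiating the equations $p_{ij}=0$ in this direction gives
$$\nu_{ij}^\top\Delta b_i=-\rho\,\nu_{ij}^\top Dg_{ij}[\Delta].$$
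The singular values of $[\nu_{i1}\cdots\nu_{ik}]$ are at most $\sqrt k$ and have product at least $\tau^k$. Each is therefore at least $\sigma=(\tau/\sqrt k)^k$, and
$$\rho\,\|DG[\Delta]\|\ \ge\ \sigma\|\Delta B\|_F\ \ge\ \sigma/\|B^{-1}\|. \tag{3}$$

*The derivative of $G$ has a bounded integral.* Restrict one scalar coordinate of $G$ to a line parallel to a coordinate axis of $M$. Each of its level sets is defined by a formula with two quantifier blocks: there exists a point of the fiber having the given coordinate value, and every other point of the fiber has a smaller value of the functional.

By (F1), each level set has at most $\Lambda=2^{d^{O(1)}}$ isolated points, where $\Lambda$ does not depend on $\rho$, $R$ or $B$. A point of $E'$ where the derivative along the line is nonzero is isolated in its level set. The coordinate takes values in $[-1,1]$, so by the one-dimensional area formula its absolute derivative has integral at most $2\Lambda$ over the part of the line in $E'$.

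There are at most $d^5$ partial derivatives. Integrating (3) over $E'$ thus yields
$$\mathrm{vol}(E)\le2\Lambda d^5\rho\,\|B^{-1}\|/\sigma .$$
Let $R\to\infty$, and sum over the at most $K^{kd}$ choices of the $p_{ij}$.

Now draw $b_1,\dots,b_d$ independently. Except with probability $d^{3/2}\beta$, each is at distance at least $\beta$ from the span of the others, in which case $\|B^{-1}\|\le\sqrt d/\beta$. The probability over $M$ and $B$ that some $\theta$ exposes all $d$ pairs is therefore at most
$$d^{3/2}\beta+2K^{kd}\Lambda d^{11/2}\rho/(\sigma\beta).$$
Choosing first $\beta$ and then $\rho$ of size $2^{-d^{O(1)}}$ makes this at most $\alpha^d/100$. If the conclusion of the lemma fails for $M$, the conditional probability of this event given $M$ exceeds $\alpha^d$. Markov's inequality finishes the proof. $\square$

*Proof of Proposition 1.* Put $\kappa=2^{-11}$, $k=\lfloor\kappa^2d/1600\rfloor$, $h=kd-1$ and $c_1=\kappa^2/2000$.

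Extend the tree by tests that round any output with $\|v\|\le1$ to a grid point $\tilde v$ with $\|v-\tilde v\|\le1/d$, and set $\tilde v=0$ otherwise. Binary search does this with $O(1)$ more constants. Each leaf now carries a fixed vector $\tilde v$ of norm at most $2$. The depth is at most $H=2d^3$, and each path uses at most $h$ constants. Put $\alpha=2^{-H-1}/100$.

Call the constants on a path $\theta_1,\theta_2,\dots$ in order of first use, and regard them as variables. There are $2^{d^{O(1)}}$ straight-line programs of length at most $H$ in $b,\xi,\theta_1,\dots,\theta_j$. Positivity of the result of each is an existential formula with $O(H)$ quadratic polynomials.

By (F1), all these tests are determined by the signs of a family $\mathcal P_j$ of polynomials in $b,\xi,\theta_1,\dots,\theta_j$. Close each $\mathcal P_j$ under partial derivatives in $\xi$, and let $\mathcal P=\bigcup_{j\le h}\mathcal P_j$. Its size and degrees are bounded by some $K=2^{d^{O(1)}}$, and it does not depend on the tree.

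Choose $r_0=d^{O(1)}$ and then $\tau=2^{-d^{O(1)}}$ so that
$$d\big(2\Pr(\|g\|>r_0)+\tau dK^2(2r_0)^{d-1}\big)\le\alpha. \tag{4}$$
Take $\rho$ from Lemma 3, and $C_1$ so large that $\eta r_0\le\rho$. Fix an $M$ for which Lemma 3 holds, and any tree. With probability at least $0.99$ over $b$, no path has a vector of constants, padded with zeros, that exposes $(M,b)$. Fix such a $b$, so that every test is a function of $g$.

Consider a node at which $j$ constants have been used. Let $Z$ be the set of $g$ with $\|g\|\le r_0$ for which $Mb+\eta g$ is a regular zero of a member of $\mathcal P_j$. We attach a subspace $W$ to the node. Start with the subspace of its parent, or $\{0\}$ at the root. As long as some normal at a point of $Z$ is farther than $\tau$ from $W$, add that normal to $W$. Since no path exposes $(M,b)$, we always have $\dim W<k$.

We claim that the test at the node is nearly a function of the projection of $g$ on $W$. Let $e\perp W$ be a unit vector, and obtain $g'$ from $g$ by resampling the component along $e$. Suppose both points lie in the ball of radius $r_0$ and the test distinguishes them. Then some member of $\mathcal P_j$, not identically zero as a function of $g$, vanishes on the segment between them. At that point it, or one of its derivatives, has a regular zero. So the projection of $g$ on $e^\perp$ lies in the projection of $Z$.

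Counting intersections with axis-parallel lines shows that the regular zero set of one polynomial has area at most $dK(2r_0)^{d-1}$ within the ball. Every normal has a component of size at most $\tau$ along $e$. The projection of $Z$ therefore has volume, and hence Gaussian measure, at most $\tau dK^2(2r_0)^{d-1}$.

Resample the coordinates in an orthonormal basis of $W^\perp$ one at a time. By (4), the test changes with probability at most $\alpha$. Fixing the resampled values suitably gives a function of the projection on $W$ that agrees with the test except with probability $\alpha$. This proves the claim.

Replace every test by this function. By a union bound over the nodes, the leaf reached changes with probability at most $0.01$. The new tree reads fewer than $k$ adaptively chosen orthonormal coordinates of $g$. At the leaf, read one more, along the part of $\tilde v$ orthogonal to $W$.

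Each coordinate read is standard normal given the previous ones. Their sum of squares $S$ thus has mean at most $k$, and $|g^\top\tilde v|\le2\sqrt S$. If $\|v\|\le1$, $g^\top v\ge\kappa\sqrt d$ and $\|g\|\le d$, then $S\ge\kappa^2d/16$, which has probability at most $0.01$. The total probability is at most $0.03+1/d\le1/20$. $\square$

*Proof of Theorem 1.* Take $C=C_1+1$, so that $\eta\ge2^{-\ell/4}$. Every returned cut has value at least $\eta r/d^3\ge2^{-\ell/2}/d^3$ at $(U,M^\top U)$. For the masked cut this follows from (1) and step 1, and for radial cuts from the checks. For the other cuts it is immediate. Since $\|M\|\le d$ and $\|\mu\|\le2$, each cut has a coefficient vector of norm at most $d^2$, while $\|(U,M^\top U,1)\|\le2d$. The margin is therefore at least $2^{-\ell/2}/(2d^6)\ge2^{-\ell}$.

Fix the learner's random choices and an $M$ for which Proposition 1 holds. Call a stage *quick* if it is completed after at most $c_2d^2$ operations of the learner, where $c_2=c_1/5$. Condition on $U$ and on the history before a stage. Consider the *ideal* version of that stage, which is never skipped and in which all checks pass. If the actual stage is quick, so is the ideal one.

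Fix in advance the vectors $a$ to be used in the stage. The ideal stage, stopped after $c_2d^2$ operations of the learner, is then a computation tree in $(b,\xi)$ that simulates both players. Let it output $v/L_0$ on completion, and $0$ otherwise.

This tree examines at most $c_2d^2/n+1\le d$ hypotheses, and only $O(\log d)$ levels occur, so its depth is at most $d^3$. Values computed before the stage become constants. On a path it needs:

- at most two constants per operation of the learner;
- at most $n$ per hypothesis for its coordinates, and $2d$ for $a$ and $Ma$;
- $O(d)$ for $\mu$, $M^\top\mu$ and the thresholds.

The total is at most $4c_2d^2+O(d)\le c_1d^2$, so Proposition 1 applies.

Now let the vectors $a$ be random again. A hypothesis with $\|M^\top q-s\|_\infty>\eta r/(16d)$ passes both graph cuts of a fresh $a$ with probability at most $16/d^2$. Hence, except with probability $16/d$, no such hypothesis reaches step (c) in the stopped ideal stage.

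On that event, (1) and $\|b\|_1\le d$ show that every $e$ reaching step (c) has $g^\top e\ge r/16$. The same holds for $v$, which is a convex combination of such vectors. On completion, then, $\|v/L_0\|\le1$ and $g^\top v/L_0\ge2^{-11}\sqrt d$. The stage is therefore quick with conditional probability at most $1/20+16/d$.

The stage is not skipped with conditional probability at least $\Pr(\mathcal N(0,1)\ge1/2)-1/d\ge0.308-1/d$. So it is neither skipped nor quick with conditional probability at least $1/4$. Count stages that are never reached as having this property. By Azuma's inequality, at least $N/5$ stages have it, except with probability $e^{-\Omega(N)}$.

Suppose this event and that of Lemma 2 both hold. Then the adversary does not give up. If some stage never ends, every hypothesis ever published receives a counterexample. Otherwise at least $N/5-N/15-1\ge N/10$ stages are completed without being quick. The learner then performs more than $c_2d^2N/10=\Omega(n^3\ell)$ operations before the last stage ends. The total failure probability is at most $0.02+e^{-\Omega(N)}<0.1$. $\square$

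**Corollary 1** *Let $n$ be sufficiently large and $\log_2(1/\varepsilon)\ge n^C+1$. Suppose a randomized algorithm finds a point of an unknown ball of radius $\varepsilon$ in $[-2,2]^n$ with probability at least $2/3$, given any separation oracle for the ball, including oracles that depend on earlier queries. Then on some instance it uses $\Omega(n^3\log(1/\varepsilon))$ operations in expectation, with $n$ charged per oracle call.*

*Proof.* Take $\gamma=2\varepsilon$ and the ball centered at $u$. A counterexample to $w$ strictly separates $w$ from this ball. If the adversary stops, continue with any valid oracle. Treat the output as a final query and apply Theorem 1. By averaging, we can fix $u$ and the adversary's random choices. $\square$

## 4 The Lifted Perceptron algorithm

We now show that the cubic bound fails for private weights. As in [3], the algorithm is a Perceptron on examples transformed by a linear map that depends on the past. Here the map lifts each example to a larger space, and needs to be optimal only within a constant factor.

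That slack lets us compute it by sketched least squares [16] and postpone the matrix updates, as in dynamic matrix inversion [2]. Discarding vectors of small leverage goes back to Vaidya [17]. The notation of this section is independent of Sections 2 and 3.

The algorithm maintains a vector $v=(h,\beta)$, with $h\in\mathbb R^n$ and one coordinate $\beta_s$ for each *slot* $s$. A slot carries a fixed vector $z_s\in\mathbb R^n$ and is either primary or secondary. It is opened with $\beta_s=0$ and may later be closed. Define
$$\Gamma(h,\beta)=h+\sum_s\beta_sz_s,\qquad A=I+\sum_{s\text{ open}}z_sz_s^\top .$$
The *leverage* of an open slot is $z_s^\top A^{-1}z_s$. A *lift* of $x$ is a vector that $\Gamma$ maps to $x$ and that vanishes on closed slots. The shortest lift is $\big(A^{-1}x,(z_s^\top A^{-1}x)_{s\text{ open}}\big)$, and its squared norm is $x^\top A^{-1}x$.

Trials are grouped into phases. Put $b=\lceil n^{0.53}\rceil$. At the start of a phase, let $v_0$ and $A_0$ be the current $v$ and $A$, and let $P$ be the matrix of the shortest lift. During the phase write $\Delta=v-v_0$.

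A phase works with the coordinates of $h$, the initially open slots, and $b$ positions for new slots, padded to a power of two $N$. It draws a $k\times N$ matrix $G$ of independent uniform entries $\pm\sqrt{2/k}$. Here $k=O(b\log(nT/\delta))$, and $\delta$ is the allowed failure probability.

Let $J$ be the set of slots opened or closed since $P$ was computed, and $D\subseteq J$ the closed ones. Let $Q$ have columns $q_s=e_s-Pz_s$ for $s\in J$, where $e_s$ is a coordinate vector. Then $\Gamma Q=0$. We use the lift $Lx=Px+Qc$, where $c$ solves
$$\min_c\|G(Px+Qc)\|\quad\text{subject to}\quad(Px+Qc)_D=0. \tag{5}$$

---

**Parameters:** $T$, $\delta$, and a large absolute constant $C_0$.

**Initialization:** $v=0$; no slots.

**Repeat for each phase:**

1. If more than $C_0n$ slots are open, take the $2b$ of smallest leverage as candidates. Then, $b$ times, *discard* (close) the open candidate of currently smallest leverage.
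2. Set $v_0=v$, compute $P$, and draw $G$.
3. In each trial predict with $w=L^\top(v_0+2G^\top G\Delta)$. On a mistake:
   - (a) Set $\rho_t=1/(8\|GLx_t\|)$ and $v\leftarrow v+\rho_ty_tLx_t$. Open a primary slot with vector $\rho_ty_tx_t$.
   - (b) Estimate every open $\beta_s$ within $1/8$. If the estimate has absolute value at least $3/8$ for a primary slot, or $32$ for a secondary one, *replace* the slot. That is, close it and open a secondary slot with vector $z_s/1024$ or $z_s/2$, respectively.
   - (c) End the phase if it has opened at least $b$ slots, or if $\|G\Delta\|^2>b$.

Figure 2: The Lifted Perceptron algorithm.

---

A phase has at most $b$ mistakes, and replacements do not change the number of open slots. So at most $C_0n+b$ slots are ever open, and $N=O(n)$.

We use two known results. First, for a fixed subspace of dimension $m_0$ and $k\ge C'(m_0+\log(1/\delta'))$, with $C'$ an absolute constant, the inequalities
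$$\|x\|\le\|Gx\|\le2\|x\| \tag{6}$$
hold on the whole subspace with probability at least $1-\delta'$ [16, 6]. Second, a matrix product with dimensions $n,n,b$, in any order, takes $O(n^{2.06})=O(nb^2)$ operations [11].

**Theorem 2** *Run the algorithm in Figure 2 with private weights for $T$ trials, against any adaptive adversary whose sequence has margin $\gamma\le1/2$. With probability at least $1-\delta$ it makes $O(n\log(1/\gamma))$ mistakes and uses*
$$O\big(nT+n^{2.53}\log(1/\gamma)\log(nT/\delta)\big)$$
*operations. It does not need to know $\gamma$.*

*Proof.* **The sketch.** Fix the adversary's random choices and the history before $G$ is drawn. The set of mistaken trials in the phase determines its examples, because a label and a mistake indicator determine the prediction.

Consider the span of the vectors $Px_t$ for these trials, the $b$ new coordinate vectors, and the vectors $e_s,Pz_s$ for any set of fewer than $b$ initially open slots. It has dimension at most $4b$. There are at most $(T+1)^b(N+1)^b$ such subspaces, and the family does not depend on $G$.

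With our choice of $k$, (6) holds on all of them, in all phases, with probability at least $1-\delta/2$. Assume this from now on. Then (6) applies to $\Delta$, to the range of $Q$, and to every $Px_t+Qc$ on a mistaken trial.

**The lifts.** The columns of $Q$ are independent. Indeed, $Qc=0$ puts $\sum_sc_se_s$ in the range of $P$, and a vector in that range with $h=0$ is zero.

Let $Q_D$ consist of the rows of $Q$ indexed by $D$. Its square submatrix on the columns $D$ is block triangular. One diagonal block is the identity, for slots opened in this phase. The other is $I-Z^\top A_0^{-1}Z$, where $Z$ lists the vectors of the other slots in $D$, and this is invertible because $A_0\succ ZZ^\top$. Thus $Q_D$ has full row rank, and (5) has a unique solution, linear in $x$.

The current shortest lift of $x$ differs from $PA_0A^{-1}x$ only on $J$. Write it as $PA_0A^{-1}x+\sum_{s\in J}c_se_s$. Applying $\Gamma$ gives $A_0A^{-1}x=x-\sum_sc_sz_s$, so this lift equals $Px+Qc$ and is feasible in (5). On a mistaken trial we therefore have
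$$\|Lx_t\|\le\|GLx_t\|\le2\,(x_t^\top A^{-1}x_t)^{1/2}.$$
Each update moves $v$ by at most $1/8$, and the new primary vector $z$ satisfies $z^\top A^{-1}z\ge1/256$ just before it is inserted.

**The estimates.** In step 3(b), $\|\Delta\|^2\le(\sqrt b+1/8)^2\le2b$. Let $H$ be the $N\times N$ Walsh–Hadamard matrix, with entries $\pm1$. For a uniformly random row $i$, the variable $H_{is}(H\Delta)_i$ has mean $\Delta_s$ and second moment $\|\Delta\|^2$.

Average over $512b$ fresh rows, and take the median of $O(\log(nT/\delta))$ such averages. Since $v_0$ is known, all estimates in the run are accurate within $1/8$, except with probability $\delta/2$. Assume this too.

**The mistake bound.** On a mistake, $2v_0^\top\Delta+2\|G\Delta\|^2$ increases by $2\rho_ty_tw^\top x_t+1/32\le1/32$. By (6), this quantity is at least $\|v\|^2-\|v_0\|^2+\|G\Delta\|^2$. After $m$ mistakes, summing over phases gives
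$$\|v\|^2+\sum_{\text{phases}}\|G\Delta\|^2\le m/32, \tag{7}$$
where each phase contributes its final or current value.

Closed coordinates never change. A replaced primary slot has $|\beta_s|\ge1/4$, and a replaced secondary slot has $|\beta_s|\ge31$. By (7), at most $m/2$ primary slots and $m/30000$ secondary slots are replaced.

At all times $|\beta_s|\le5/8$ for primary slots and $|\beta_s|\le33$ for secondary ones. Since $\Gamma v$ is the sum of $\rho_ty_tx_t$ over the mistakes, we have $h=\sum_t a_t\rho_ty_tx_t$ with
$$a_t\ge1-\tfrac58-33\cdot\tfrac2{1024}\ge\tfrac14 .$$
Thus $\frac\gamma4\sum_t\rho_t\le u^\top h\le\sqrt{m/32}$. Each mistake has at most one open slot, so $\mathrm{tr}\,A\le n+m/\gamma^2$.

For the analysis, define $\tilde A$ like $A$, except that a primary slot replaced during the first $m$ updates is counted from the outset with vector $z_s/1024$. Then $2^{-20}A\preceq\tilde A\preceq A$. We follow $\ln\det\tilde A$.

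- Opening a primary slot never decreases it. At least $m/2$ of these slots are not replaced, and each of them adds at least $\ln(257/256)\ge1/257$.
- Replacing a primary slot leaves it unchanged. Replacing a secondary slot loses at most $\ln4$.
- There are at most $m$ discards, and each loses at most $1/2000$.

To prove the last bound, let $A'$ be $A$ without the candidates. Their total leverage is $n-\mathrm{tr}(A^{-1}A')$. It is initially at most $2b/C_0$, and cannot increase when a candidate is removed. So each discarded slot has leverage at most $2/C_0$ in $A$, and at most $2^{21}/C_0$ in $\tilde A$. This suffices for large $C_0$.

Altogether,
$$m/1000\le\ln\det\tilde A\le n\ln\big(1+m/(n\gamma^2)\big),$$
which implies $m=O(n\log(1/\gamma))$.

**The running time.** At most $2m$ slots are opened. Together with (7), this bounds the number of phases by $O(1+m/b)$.

Between phases we update $P$ in blocks $Z$ of at most $b$ slot vectors, insertions first. By Woodbury's identity, adding or removing a block multiplies $A^{-1}$, and so each retained row of $P$, on the right by
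$$I\mp Z(I\pm Z^\top A^{-1}Z)^{-1}Z^\top A^{-1}.$$
The rows for added slots are $Z^\top$ times the new inverse. Each block takes $O(nb^2)$ operations, and there are $O(1+m/b)$ blocks.

Step 1 also takes $O(nb^2)$ operations. We read the leverages from $P$, form the Gram matrix of the candidates in the metric $A^{-1}$, and update that small matrix after each discard. Forming $v_0$, $P^\top v_0$, $GP$ and $HP$ takes $O(nbk)$ operations, using the fast Hadamard transform for the last.

Within a phase we keep $GQ$, $Q_D$, $Q^\top v_0$, $G\Delta$, and the inverse of
$$\mathcal K=\begin{pmatrix}(GQ)^\top GQ&Q_D^\top\\Q_D&0\end{pmatrix}.$$
A new column of $Q$ or a new constraint costs $O(nk)$ operations, including a bordering update of $\mathcal K^{-1}$. We add a slot's column before its constraint, so every intermediate matrix is invertible.

Let $F$ be the matrix with blocks $(GQ)^\top GP$ above $P_D$, applied in factored form. The solution of (5) is the first block of $-\mathcal K^{-1}Fx$. With $\phi=v_0+2G^\top G\Delta$,
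$$w=P^\top\phi-F^\top\mathcal K^{-1}\binom{Q^\top\phi}{0}.$$
Both are computed from the stored quantities in $O(nk)$ operations.

Finally, we store $\Delta$ as $P\xi+\zeta$, with $\zeta$ supported on $J$. One entry of $H\Delta$ then costs $O(n)$, and all the estimates of an update cost $O(nk)$. Predictions cost $O(n)$. The total is $O(nT+(m+b)nk)$, as claimed. $\square$

**Conclusions and open problems.** In real arithmetic with $\ell\ge n^C$, learning with public weights costs $\Theta(n^3\ell)$ operations. In particular, a learner with public weights and $O(n\ell)$ mistakes needs quadratic amortized update time. With private weights the same mistake bound is available at a polynomially smaller update cost, for instance whenever $T\le\exp(n^{0.4})$.

We have not optimized the exponent $C$. Some restriction on $\ell$ is necessary for computation trees, since precomputed trees achieve $O(n^2\ell^2)$ operations for $\log n\lesssim\ell\le n$ [14]. Theorem 1 says nothing about inverse-polynomial margins or memoryless oracles. Theorem 2 has large constants, relies on fast matrix multiplication, and treats only Euclidean margins. The best exponent for private weights remains open, as does the corresponding question for the $p$-norm setting of [3].
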